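# Prophet Inequalities with a Random Number of Arrivals: A Characterization for Every Horizon Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online selection and allocation with i.i.d. requests when the number of requests $N$ is random, with distribution $\mathbf p$. The benchmark is the expected hindsight optimum. Constant competitive ratios are known for some classes of $\mathbf p$ and are known to be impossible for others. We determine the optimal ratio for every $\mathbf p$, up to universal constants.

When the request distribution is known, the ratio is an explicit number $\kappa(\mathbf p)$. The same number governs a single item, bipartite matching, matroids and XOS auctions, and it is asymptotically exact for resource allocation with large capacities. When the value distribution is unknown, the single-item ratio is of order $1/\mathbb E\big[N/\max_{t\le N}tS_t\big]$, where $S_t=\mathbb P[N\ge t]$, and secretary rules attain it. For monotone hazard rates, this ratio is exactly the value of the secretary problem with a size-biased number of candidates, and its tight worst case is about $0.2815$. Finally, when $\mathbf p$ is unknown and has relative variance at most $\nu$, $\Theta(\nu/\epsilon^2)$ samples of $N$ are necessary and sufficient for a $(1-\epsilon)$-optimal strategy at large capacity.

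## 1 Introduction

A seller with limited inventory must decide how selective to be, and the answer depends on how many customers will come. If this number is known and the values are i.i.d., the single-item problem is well understood. The optimal fraction of the hindsight optimum is about $0.745$ when the value distribution is known (Hill and Kertz, 1982; Correa et al., 2021), and it is $1/e$ when the distribution is unknown (Correa et al., 2019).

Usually the seller has only a forecast, that is, a distribution $\mathbf p$ for the number $N$ of arrivals. For the problem of picking the best candidate from relative ranks, Zhang and Jaillet (2023) identify what such a forecast is worth. For every $\mathbf p$, the optimal success probability lies between $\theta(\mathbf p)/e$ and $\theta(\mathbf p)$, where
$$\theta(\mathbf p)=\max_i\ i\sum_{j\ge i}p_j/j .$$
They propose resource allocation and matching as the next problems to study. When the objective is expected value, we know of no comparable result, even for one item. The literature gives sufficient conditions on $\mathbf p$ and individual hard examples.

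In this work we give such a characterization. Write
$$S_t=\mathbb P[N\ge t],\qquad \psi(x)=\mathbb E[\min(N,x)],\qquad \rho(n)=\max_{t\le n}tS_t .$$

a) *Full information setting:* both $\mathbf p$ and the request distribution are known. The optimal ratio is of order
$$\kappa(\mathbf p)=\max\Big\{c\in[0,1]:\ \sum_{n\ge1}\frac{\psi^{-1}\big(c\,\mathbb E[N\mathbf 1[N\le n]]\big)}{n(n+1)}\le1\Big\},$$
and it is $(1\pm o(1))\kappa(\mathbf p)$ for large capacities and horizons. For one item, the best single threshold has ratio of order $\zeta(\mathbf p)=1/\mathbb E[N/\psi(N)]$.

b) *Unknown value setting:* only $\mathbf p$ is known. The optimal ratio is of order $\xi(\mathbf p)=1/\mathbb E[N/\rho(N)]$. For one item and a monotone hazard rate, we determine it exactly.

c) *Sample setting:* the request distribution is known, and $\mathbf p$ is seen only through samples. The sample complexity is governed by $\operatorname{Var}(N)/\mathbb E[N]^2$, and does not depend on the support of $\mathbf p$ or on the number of resources.

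For a fixed horizon, all three parameters equal $1$. For a random horizon they can be far apart.

| Single item | Order of the optimal ratio | Example: $S_t=1/t$ for $t\le n$ |
|---|---|---|
| known values, any strategy | $\kappa(\mathbf p)$ | $\Theta(1)$ |
| known values, single threshold | $\zeta(\mathbf p)$ | $\Theta(1/\log\log n)$ |
| unknown values, any strategy | $\xi(\mathbf p)$ | $\Theta(1/\log n)$ |

### 1.1 Comparison with previous work

The secretary problem with a random number of candidates goes back to Presman and Sonin (1973) and Abdel-Hamid et al. (1982). Prophet inequalities with a random horizon were introduced by Hajiaghayi et al. (2007).

**Full information.** For one item and a horizon with monotone hazard rate (MHR), Alijani et al. (2020) prove the tight ratio $1/(2-1/\mathbb E[N])$. They also construct horizons supported on $\{1,\dots,n\}$ whose ratio is $O(\log\log n/\log n)$.

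The closest work is Giambartolomei et al. (2024). They extend the ratio $1/2$ to a larger class from reliability theory, and they obtain a ratio of order $1/(1+\nu)$ for relative variance $\nu$. They give an instance with Pareto values on which single thresholds fail while a secretary rule succeeds. They also conjecture that single thresholds cannot guarantee $1/2$ for decreasing hazard rates. Our condition is both necessary and sufficient. It improves $1/(1+\nu)$ to the optimal order $1/\log(2+\nu)$, and it proves the conjecture for all strategies and all constants.

**Resource allocation.** Bai et al. (2023) and Aouad and Ma (2022) develop the fluid relaxation for a random horizon that we use in Section 2. Their guarantees are relative to the best online strategy. We determine the worst-case gap between this relaxation and the hindsight optimum for each $\mathbf p$. Balseiro et al. (2023) use time-varying consumption targets when an adversary picks the horizon from an interval. Our plans are targets of this kind, chosen for a given prior.

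**Unknown values.** Correa et al. (2019) use Ramsey's theorem to show that $1/e$ is optimal for a fixed horizon. Their bound is the case of a deterministic $N$ in Theorem 4.2. Our proof does not use Ramsey theory. It combines a random scale, as in Samuels (1981) and Ferguson (1989), with the regenerative stick-breaking distributions of Gnedin and Pitman (2005).

**Samples.** Zhang and Jaillet (2023) learn a secretary strategy, with additive error, from samples of $N$. We obtain multiplicative guarantees for allocation problems with unbounded rewards.

### 1.2 Contribution

The results rest on three arguments.

- **An optimal schedule.** For $n=1,2,\dots$ in turn, we spend resources at the rate suited to horizon $n$. Phase $n$ lasts just long enough to earn a fraction $c$ of what that horizon contributes to the benchmark. This resembles the threat-based strategies of El-Yaniv et al. (2001). If the schedule overspends, its switching times define a value distribution that defeats every strategy.
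- **A prior that makes values uninformative.** We construct a random value distribution under which the history says almost nothing about whether the largest possible value has appeared. The probability that it has appeared by time $t$ can be given any increasing concave shape, up to a constant factor.
- **A maximal inequality.** Estimating the whole function $\psi$ to relative error $\epsilon$ takes no more samples than Chebyshev's inequality requires for $\mathbb E[N]$ alone.

### 1.3 Notations

We write $\mathbb N=\{1,2,\dots\}$, $[n]=\{1,\dots,n\}$, $x_+=\max(x,0)$ and $H_n=\sum_{i\le n}1/i$. Logarithms are natural, and $1/\infty=0$.

For $N\sim\mathbf p$ on $\mathbb N$, put $S_0=1$, $\mu=\mathbb E[N]\in[1,\infty]$ and $\mu_n=\mathbb E[N\mathbf 1[N\le n]]$. The function $\psi$ is concave on $[0,\infty)$, with slope $S_t$ on $(t-1,t)$. We set $\psi^{-1}(y)=\min\{x\ge0:\psi(x)\ge y\}$. For real $x\ge1$ we put $\rho(x)=\max_tS_t\min(t,x)$, which agrees with the definition above on integers. The horizon is MHR if $S_{t+1}/S_t$ is nonincreasing on $\{t\in\mathbb N:S_t>0\}$. This implies $\mu<\infty$.

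## 2 Preliminary

### 2.1 Setup

An *instance* consists of $d$ resources with capacities $B\in\mathbb R_{>0}^d$ and a distribution $F$ of requests. A request is a finite menu of options $(r,a)$, with reward $r\ge0$ and consumption $a\in[0,1]^d$. Every menu contains $(0,0)$, and its largest reward has finite mean.

Requests are i.i.d. from $F$ and independent of $N$. In each period $t\le N$, the decision maker sees a request and irrevocably picks an option, without knowing whether $t=N$. Total consumption must not exceed $B$.

The model contains the following standard classes.

- *$k$ units:* $d=1$, $B=k$, and the menu is $\{(X,1),(0,0)\}$. The case $k=1$ is the *single-item* class.
- *XOS auctions:* there is one copy of each of $d$ items. The options are bundles, and the reward is a maximum of nonnegative additive functions of the bundle. *Edge-weighted bipartite matching* is the unit-demand case.
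- *Matroids:* a request offers an element of a finite loopless matroid, together with a reward. Accepted elements must be distinct and independent. There is one resource for each rank constraint.

A strategy can be viewed as acting on an infinite sequence of requests, with only the first $N$ rewards counted. If $r_t$ is its expected reward in period $t$ of that sequence, its value is
$$\mathrm{ALG}=\sum_tS_tr_t .$$
Let $\mathrm{OPT}_n$ be the expected hindsight optimum for $n$ requests, and let $\mathrm{OPT}=\sum_np_n\mathrm{OPT}_n$. For a class $\mathcal C$ of instances, define
$$\mathrm{CR}(\mathcal C,\mathbf p)=\inf_{\text{instances in }\mathcal C}\ \sup_{\text{strategies}}\ \frac{\mathrm{ALG}}{\mathrm{OPT}},$$
where only instances with $0<\mathrm{OPT}<\infty$ are considered. Let $\mathrm{CR}^{\rm unk}(\mathcal C,\mathbf p)$ be the supremum of the ratios that can be guaranteed by a strategy that is not given $F$. Such a strategy still knows $\mathbf p$ and sees the numerical rewards. We omit $\mathcal C$ for the single-item class.

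### 2.2 A parameterized family of strategies

A *rule* is a randomized map from a request to one of its options. A *plan* is a finite sequence of rules whose mean consumptions sum to at most $B$. If the rules have mean rewards $r_1,\dots,r_T$, the *value* of the plan is $\sum_{t\le T}S_tr_t$. Let $\mathrm{LP}(\mathbf p)$ be the supremum of these values.

Let $R(\ell)$ be the supremum of the mean rewards of rules with mean consumption at most $\ell B$. Since rules can be mixed, $R$ is concave and nondecreasing.

**Lemma 2.1.** *Every strategy satisfies $\mathrm{ALG}\le\mathrm{LP}(\mathbf p)$. Moreover, $\mathrm{OPT}_n\le nR(1/n)$, and $\mathrm{OPT}_t\ge(t/n)\mathrm{OPT}_n$ for $t\le n$.*

A class is *$\alpha$-roundable* if every plan can be turned into a strategy that earns at least $\alpha r_t$ in expectation in each period $t$. The next lemma collects standard rounding results.

**Lemma 2.2.** *The following classes are $\alpha$-roundable:*

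1. *$k$ units, with $\alpha=1-1/\sqrt{k+3}$;*
2. *a single item, bipartite matching and XOS auctions, with $\alpha=1/2$;*
3. *matroids, with $\alpha=1/8$;*
4. *all instances with $\min_iB_i\ge8\log(d/\epsilon)/\epsilon^2$, where $0<\epsilon\le1/2$, with $\alpha=1-2\epsilon$.*

Both lemmas are proved in Appendix A.

## 3 Full information setting

For $c\in[0,1]$, put $\tau_0=0$ and
$$\tau_n=\psi^{-1}(c\mu_n),\qquad \Phi_{\mathbf p}(c)=\sum_{n\ge1}\frac{\tau_n-\tau_{n-1}}{n}=\sum_{n\ge1}\frac{\tau_n}{n(n+1)} .\tag{1}$$
If $n'$ is the largest point of the support with $n'\le n$, then $\psi(n')\ge\mu_n$, so $\tau_n\le n'$. If there is no such point, then $\tau_n=0$. In either case $\tau_n\le n$ and $S_{\lceil\tau_n\rceil}>0$.

The function $\Phi_{\mathbf p}$ is convex, nondecreasing and left-continuous, with $\Phi_{\mathbf p}(0)=0$. Hence $\kappa(\mathbf p)=\max\{c\in[0,1]:\Phi_{\mathbf p}(c)\le1\}$ is well defined.

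To interpret (1), suppose that we consume resources at rate $B/n$ during the time interval $(\tau_{n-1},\tau_n]$. The part of this interval that precedes $N$ has expected length $cnp_n$, and the whole schedule consumes $\Phi_{\mathbf p}(c)B$. The schedule does not depend on $F$. Our first theorem shows that it is nevertheless optimal, up to rounding losses.

Let $\gamma_k=1-e^{-k}k^k/k!$. Then $\gamma_1=1-1/e$ and $\gamma_k\ge1-1/\sqrt{2\pi k}$.

**Theorem 3.1.** *Let $\mathbf p$ be any distribution on $\mathbb N$.*

1. *Every instance satisfies $\mathrm{LP}(\mathbf p)\ge\kappa(\mathbf p)\,\mathrm{OPT}$. Hence $\mathrm{CR}(\mathcal C,\mathbf p)\ge\alpha\,\kappa(\mathbf p)$ for every $\alpha$-roundable class $\mathcal C$.*
2. *If $N\ge k$ almost surely and $\mathcal C$ contains the $k$-unit instances, then $\mathrm{CR}(\mathcal C,\mathbf p)\le\kappa(\mathbf p)/\gamma_k$.*

**Corollary 3.1.**

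1. *For every $\mathbf p$,*
$$\tfrac12\,\kappa(\mathbf p)\le\mathrm{CR}(\mathbf p)\le\tfrac e{e-1}\,\kappa(\mathbf p).$$
*The same bounds hold for bipartite matching and XOS auctions. They hold for matroids with $1/8$ in place of $1/2$.*
2. *For each of these classes, a family $\mathcal P$ of horizon distributions admits a positive constant ratio if and only if $\sup_{\mathbf p\in\mathcal P}\Phi_{\mathbf p}(c)<\infty$ for some $c>0$.*
3. *Let $0<\epsilon\le1/2$ and let $k\ge8\log(d/\epsilon)/\epsilon^2$ be an integer. Let $\mathcal C$ consist of all instances with at most $d$ resources and all capacities at least $k$. If $N\ge k$ almost surely, then*
$$(1-2\epsilon)\,\kappa(\mathbf p)\le\mathrm{CR}(\mathcal C,\mathbf p)\le(1+\epsilon)\,\kappa(\mathbf p).$$

Multiplying $N$ by an integer does not change $\kappa$. So $\kappa(\mathbf p)$ is the exact limiting ratio when the capacities and the horizon are scaled up together. The proofs for this section are in Appendix B.

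### 3.1 Single-threshold strategies

A single-threshold strategy for one item accepts the first value in the top $q$-quantile of $F$, with ties broken at random. Let $\mathrm{CR}^{\rm thr}(\mathbf p)$ be the ratio when only these strategies are allowed. The choice of $q$ may depend on $F$ and $\mathbf p$.

**Theorem 3.2.** *For every $\mathbf p$,*
$$\tfrac{e-1}{e}\,\zeta(\mathbf p)\le\mathrm{CR}^{\rm thr}(\mathbf p)\le\tfrac{2e}{e-1}\,\zeta(\mathbf p).$$

### 3.2 Moments and tails

Formula (1) turns questions about classes of horizons into calculations.

**Corollary 3.2.**

1. *If $\mathbb E[N]\le J^J$ for an integer $J\ge2$, then $\kappa(\mathbf p)\ge1/J$.*
2. *For $\nu>0$, the infimum of $\kappa(\mathbf p)$ over all $\mathbf p$ with $\operatorname{Var}(N)\le\nu\mu^2<\infty$ lies in*
$$\Big[\frac1{1+\log(4(1+\nu))},\ \frac1{1+\log(1+\nu)}\Big].$$

Part 1 gives the ratio $\Omega(\log\log\mu/\log\mu)$. This matches the hard example of Alijani et al. (2020), and it needs only a bound on the mean.

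**Corollary 3.3.**

1. *Let $S_t=1/t$ for $t\le n$ and $S_t=0$ for $t>n$. Then $\kappa\ge0.3$, $\zeta=\Theta(1/\log\log n)$ and $\xi=1/H_n$. For $n=\infty$, we have $\kappa\ge0.3$ and $\zeta=\xi=0$.*
2. *The horizon with $S_t=t^{-1/2}e^{-(t-1)/n}$ has finite mean and decreasing hazard rate, and $\kappa=O(1/\sqrt{\log n})$.*
3. *Let $a>0$ and $S_t=\Theta\big(t^{-1+(\log\log t)^{-a}}\big)$ as $t\to\infty$. Then $\kappa>0$ if and only if $a\ge1$.*

Part 2 proves the conjecture of Giambartolomei et al. (2024) on decreasing hazard rates. Parts 1 and 3 show that a prophet inequality can hold even when $\mathbb E[N]=\infty$, and they locate the boundary.

## 4 Unknown value setting

We now withhold $F$ from the decision maker. The proofs for this section are in Appendix C.

### 4.1 General horizons

**Theorem 4.1.** *For every $\mathbf p$,*
$$\tfrac1e\,\xi(\mathbf p)\le\mathrm{CR}^{\rm unk}(\mathbf p)\le\tfrac{2e}{e-1}\,\xi(\mathbf p).$$
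*The lower bound is achieved using relative ranks alone. More generally, suppose that for every fixed horizon, a class $\mathcal C$ has a $\beta$-competitive strategy that is not given $F$. Then $\mathrm{CR}^{\rm unk}(\mathcal C,\mathbf p)\ge\beta\,\xi(\mathbf p)$.*

Random-order algorithms provide a constant $\beta$ for bipartite matching (Kesselheim et al., 2013) and for matroids (Huang, 2026). Both classes contain the single-item instances, so their optimal ratio is also $\Theta(\xi(\mathbf p))$.

The difficulty is the upper bound. For a fixed horizon, it suffices to hide one rare, very large value. A general horizon calls for hard instances in which the largest value has substantial probability. That value then repeats, and a strategy might use the repetitions to recognize it. The next lemma is proved with a prior under which repetitions carry no such information.

**Lemma 4.1.** *Let $W$ be a random variable with finitely many values in $(0,1]$, and put $\pi(t)=1-\mathbb E[(1-W)^t]$. Suppose that a single-item strategy is $c$-competitive for every $F$. Then there are numbers $x_t\ge0$ with $\sum_tx_t\le1$ and*
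$$c\,\mathbb E[\pi(N)]\le\sum_tS_t\,\pi(t)\,x_t .$$
*If $W$ equals a constant $w$, they can be chosen so that also $\pi(t)x_t\le w\big(1-\sum_{i<t}x_i\big)$ for all $t$.*

### 4.2 The exact ratio for monotone hazard rates

Let $A^*(\mathbf p')$ be the optimal probability of picking the best candidate from relative ranks when the number of candidates has distribution $\mathbf p'$. It is known (Abdel-Hamid et al., 1982; Zhang and Jaillet, 2023, Lemmas 2.1 and 2.2) that
$$A^*(\mathbf p')=\sup_{\mathbf q\in[0,1]^{\mathbb N}}\sum_tU_{t-1}q_t\sum_{j\ge t}\frac{p'_j}{j},\qquad U_t=\prod_{i\le t}\Big(1-\frac{q_i}i\Big).$$
For $\mu<\infty$, let $\tilde p_n=np_n/\mu$ be the size-biased distribution. The substitution $x_t=U_{t-1}q_t/t$ gives a linear program in the style of Buchbinder et al. (2014):
$$\mu A^*(\tilde{\mathbf p})=\sup\Big\{\sum_ttS_tx_t:\ x_t\ge0,\ \ tx_t+\sum_{i<t}x_i\le1\ \text{ for all }t\Big\}.\tag{2}$$

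Let $E_1(u)=\int_u^\infty e^{-y}\,dy/y$, and let $u^*\approx0.4348$ be the unique solution of $e^{u}E_1(u)=1$.

**Theorem 4.2.** *If $\mu<\infty$, then $\mathrm{CR}^{\rm unk}(\mathbf p)\le A^*(\tilde{\mathbf p})$. If $\mathbf p$ is MHR, then*
$$\mathrm{CR}^{\rm unk}(\mathbf p)=A^*(\tilde{\mathbf p})\ \ge\ u^*e^{-u^*}\approx0.2815 .$$
*In that case an optimal strategy rejects a fixed number of values and then accepts the first value that is the best so far. The constant $u^*e^{-u^*}$ is tight, and it is approached by geometric horizons with $\mu\to\infty$.*

Size-biasing also explains the parameter $\xi$. The quotient $\rho(n)/\psi(n)$ is the parameter $\theta$ of Zhang and Jaillet, evaluated at the size-biased distribution of $\min(N,n)$.

## 5 Sample setting

Suppose now that $F$ is known, and that we are given $m$ i.i.d. samples from an unknown $\mathbf p$ with $\operatorname{Var}(N)\le\nu\mu^2<\infty$. Let $\hat{\mathbf p}$ be the empirical distribution, and let $\hat\psi$ be the corresponding function. The proofs for this section are in Appendix D.

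### 5.1 Learning algorithm

**Lemma 5.1.** *For every $\epsilon>0$,*
$$\mathbb P\Big[\sup_{t\in\mathbb N}\big|\hat\psi(t)/\psi(t)-1\big|>\epsilon\Big]\le\frac{\nu}{m\epsilon^2}.$$

**Algorithm 1.**

1. Find a plan whose value under $\hat{\mathbf p}$ is at least $(1-\epsilon)\mathrm{LP}(\hat{\mathbf p})$.
2. Sort its rules in nonincreasing order of mean reward.
3. Round the sorted plan to a strategy.

**Theorem 5.1.** *Let $0<\epsilon<1/3$, $0<\delta<1$ and $m\ge\nu/(\delta\epsilon^2)$. With probability at least $1-\delta$, Algorithm 1 satisfies*
$$\mathrm{ALG}\ge\alpha(1-3\epsilon)\,\mathrm{LP}(\mathbf p)$$
*simultaneously for all instances of an $\alpha$-roundable class. Its output is then within a factor $\alpha(1-3\epsilon)$ of the best strategy that knows $\mathbf p$, and it is $\alpha(1-3\epsilon)\kappa(\mathbf p)$-competitive.*

### 5.2 Sample lower bound

For large capacities we have $\alpha=1-O(\epsilon)$, and the following bound matches Theorem 5.1 at constant $\delta$.

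**Theorem 5.2.** *Let $\nu\ge8$, $0<\epsilon\le1/10$ and $k\in\mathbb N$. There is a $k$-unit instance with the following property. Suppose that, for every $\mathbf p$ with relative variance at most $\nu$, an algorithm outputs with probability at least $2/3$ a strategy within a factor $1-\epsilon$ of the best strategy that knows $\mathbf p$. Then it uses $m\ge\nu/(3600\epsilon^2)$ samples.*

## 6 Conclusion

For every horizon distribution, we have determined the order of the optimal prophet ratio with known values, with a single threshold, and with unknown values. The answer is asymptotically exact for large capacities with known requests, and it is exact for one item with unknown values and an MHR horizon.

For one item and general $\mathbf p$, our upper and lower bounds differ by universal constants, and the exact ratios remain open. It would also be useful to know how many samples from $F$ are needed to pass from $\xi(\mathbf p)$ to $\kappa(\mathbf p)$.

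## Appendix A. Proof of results in Section 2

**Proof of Lemma 2.1.** The history before period $t$ is independent of request $t$, so a strategy induces a rule in each period. By feasibility, every finite prefix of these rules is a plan. This gives $\mathrm{ALG}\le\mathrm{LP}(\mathbf p)$.

Next, consider the rule that inserts its request at a uniformly random position among $n-1$ fresh requests and follows a hindsight optimum. Its mean consumption is at most $B/n$, and its mean reward is $\mathrm{OPT}_n/n$. Finally, restricting a hindsight optimum to a uniformly random set of $t$ of the $n$ requests gives $\mathrm{OPT}_t\ge(t/n)\mathrm{OPT}_n$. ∎

**Proof of Lemma 2.2.** Call the option chosen by rule $t$ *tentative*. Tentative options in different periods are independent.

(1) We use the following theorem of Alaei (2014). Suppose that each period has an event, and that these events are independent, with known probabilities summing to at most $k$. Then one can decide online whether to *open* each period, before seeing its event, so that every period is opened with probability at least $1-1/\sqrt{k+3}$ and at most k events occur in open periods. Apply this to the events that the tentative option uses a unit, and follow the rule in open periods.

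(2) Apply the same theorem with $k=1$ to each item separately. Give the request the open items of its tentative bundle. Each item is open with probability at least $1/2$, independently of the current request and its bundle. An additive function that attains the value of the tentative bundle shows that at least half of that value is retained in expectation.

(3) Make one parallel copy $(t,e)$ of each element $e$ for each period $t$. Let $x_{t,e}$ be the probability that rule $t$ picks $e$. Then $x$ lies in the polytope of this extended matroid. Let $Z$ contain each $(t,e)$ independently with probability $x_{t,e}/2$.

Feldman et al. (2016) prove that there is a down-closed family $\mathcal F$ of independent sets with the following property. For each element, with probability at least $1/2$, adding it to any member of $\mathcal F$ contained in $Z$ gives a member of $\mathcal F$.

Let $z_{t,e}$ be the probability that $(t,e)$ is the only element of $Z$ from period $t$. Since $\sum_ex_{t,e}\le1$, we have $x_{t,e}/4\le z_{t,e}\le x_{t,e}$. Keep a tentative $(t,e)$ with probability $z_{t,e}/x_{t,e}$, and accept a kept element if the accepted set stays in $\mathcal F$. The elements kept before period $t$ can be coupled to lie in $Z$, and they are independent of request $t$. So a tentative option is accepted with conditional probability at least $\frac14\cdot\frac12$.

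(4) Keep each tentative option with probability $1-\epsilon$. Accept a kept option if the earlier kept options use at most $B_i-1$ of every resource $i$. Their use of resource $i$ has mean at most $(1-\epsilon)B_i$, and $1\le\epsilon B_i/2$. By Bernstein's inequality, this use exceeds $B_i-1$ with probability at most $e^{-\epsilon^2B_i/8}\le\epsilon/d$. A union bound gives $\alpha\ge(1-\epsilon)^2$. ∎

## Appendix B. Proof of results in Section 3

**Proof of Theorem 3.1, part 1.** Take $c=\kappa(\mathbf p)$. Let $\ell(x)=1/n$ for $x\in(\tau_{n-1},\tau_n]$, and let $\ell(x)=0$ outside these intervals. Put $\ell_t=\int_{t-1}^t\ell(x)\,dx$.

We have $\sum_t\ell_t=\Phi_{\mathbf p}(c)\le1$. So for every $T$, rules with mean consumptions at most $\ell_1B,\dots,\ell_TB$ form a plan. Letting $T\to\infty$ and using Jensen's inequality on each unit interval,
$$\mathrm{LP}(\mathbf p)\ge\sum_tS_tR(\ell_t)\ge\int_0^\infty\psi'(x)R(\ell(x))\,dx\ge\sum_n\big(\psi(\tau_n)-\psi(\tau_{n-1})\big)R(1/n).$$
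The last sum equals $c\sum_np_n\,nR(1/n)$, which is at least $c\,\mathrm{OPT}$ by Lemma 2.1. ∎

**Proof of Theorem 3.1, part 2.** We may assume $\kappa(\mathbf p)<1$. Fix $c\in(\kappa(\mathbf p),1]$. Since $\Phi_{\mathbf p}(c)>1$, there is $K\ge k$ with $\sum_{n\le K}(\tau_n-\tau_{n-1})/n>1$. Put
$$w_s=\frac1s-\frac1{s+1}\quad(k\le s<K),\qquad w_K=\frac1K,\qquad v_s=\frac1{S_{\lceil\tau_s\rceil}}\quad(k\le s\le K).$$
Then $\sum_{s=n}^Kw_s=1/n$ for $k\le n\le K$, and $v_s$ is nondecreasing in $s$. Since $\tau_s=0$ for $s<k$, exchanging sums gives
$$\sum_{s=k}^Kw_s\tau_s>1.\tag{3}$$
Let each request have type $s\in\{k,\dots,K\}$ with probability $kw_s$, and value $X=v_s$. Define
$$Q=\sum_{s=k}^Kw_sv_s\mu_s,$$
which is positive by (3).

*The online value.* At most $k$ values are accepted, and $S_tX\le1+(S_tX-1)_+$. Therefore
$$\mathrm{ALG}\le k+\sum_t\mathbb E[(S_tX-1)_+].$$
The number $1/v_s$ is a supergradient of $\psi$ at $\tau_s$, so
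$$\sum_t(S_tv_s-1)_+=\max_{x\ge0}\big(v_s\psi(x)-x\big)=v_s\psi(\tau_s)-\tau_s=cv_s\mu_s-\tau_s .$$
Together with (3), this gives
$$\mathrm{ALG}\le k\Big(1+cQ-\sum_sw_s\tau_s\Big)<ckQ .$$

*The hindsight value.* We first note that
$$\mathbb E[\min(k,\mathrm{Bin}(n,q))]\ge\gamma_k\min(k,nq).\tag{4}$$
Indeed, a binomial variable is below the Poisson variable of the same mean in convex order. The function $y\mapsto\mathbb E[\min(k,\mathrm{Poisson}(y))]$ is concave and increasing, vanishes at $0$, and equals $\gamma_kk$ at $y=k$.

A request has type at least $s$ with probability $k/s$. Put $v_{k-1}=0$. For $k\le n\le K$, inequality (4) and summation by parts give
$$\mathrm{OPT}_n=\sum_{s=k}^K(v_s-v_{s-1})\,\mathbb E[\min(k,\mathrm{Bin}(n,k/s))]\ge\gamma_kk\sum_{s=k}^K(v_s-v_{s-1})\min\Big(1,\frac ns\Big)=\gamma_kk\,n\sum_{s=n}^Kw_sv_s .$$
Multiplying by $p_n$ and summing over $n\le K$ gives $\mathrm{OPT}\ge\gamma_kkQ$. So no strategy has ratio above $c/\gamma_k$ on this instance. Let $c\downarrow\kappa(\mathbf p)$. ∎

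**Proof of Corollary 3.1.** Parts 1 and 3 follow from Theorem 3.1 and Lemma 2.2. In part 3, the bound on $k$ gives $1/\gamma_k\le1+\epsilon$.

For part 2, if $\kappa\ge c>0$ on $\mathcal P$, then $\Phi_{\mathbf p}(c)\le1$ on $\mathcal P$. Conversely, convexity and $\Phi_{\mathbf p}(0)=0$ give $\kappa(\mathbf p)\ge c/\max(1,\Phi_{\mathbf p}(c))$. ∎

The next lemma is a discrete form of a standard fact about concave majorants. It is also used in Appendix C.

**Lemma B.1.** *Let $h\in\{\psi,\rho\}$ and $K\in\mathbb N$. There are $b_1,\dots,b_K\ge0$ such that $g(x)=\sum_{j\le K}b_j\min(1,x/j)$ satisfies*
$$g(n)\ge\frac n{h(n)}\quad\text{for }n\in[K],\qquad g(x)\le\frac{2x}{h(x)}\quad\text{for real }x\ge1 .$$

**Proof.** Let $u(x)=x/h(x)$. Then $u$ is nondecreasing and $u(x)/x$ is nonincreasing. Let $g$ be the upper concave envelope of the points $(0,0)$ and $(n,u(n))$ for $n\in[K]$, continued as a constant after $K$. It is concave, nondecreasing and piecewise linear, with breakpoints in $[K]$. So it has the stated form.

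Fix $x\ge1$. The increasing affine function $y\mapsto u(x)(1+y/x)$ lies above all the points, and hence above $g$. Evaluating at $y=x$ gives $g(x)\le2u(x)$. ∎

**Proof of Theorem 3.2.** The threshold with acceptance probability $q$ has value
$$R(q)\sum_tS_t(1-q)^{t-1}=\frac{R(q)}q\,\mathbb E\big[1-(1-q)^N\big].$$
By (4) with $k=1$ and the union bound, this lies between $\gamma_1R(q)\psi(1/q)$ and $R(q)\psi(1/q)$.

For the lower bound, Lemma 2.1 gives
$$\mathrm{OPT}\le\mathbb E[NR(1/N)]\le\mathbb E\Big[\frac N{\psi(N)}\Big]\ \sup_n\psi(n)R(1/n).$$

For the upper bound, apply Lemma B.1 with $h=\psi$. Let $X=\sum_jb_j\mathbf 1[U\le1/j]$, with $U$ uniform on $[0,1]$. Then $R(q)=\sum_jb_j\min(q,1/j)=q\,g(1/q)$, so every threshold has value at most $2$. On the other hand,
$$\mathrm{OPT}_n=\sum_jb_j\big(1-(1-1/j)^n\big)\ge\gamma_1g(n).$$
Hence $\mathrm{OPT}\ge\gamma_1\mathbb E\big[\mathbf 1[N\le K]\,N/\psi(N)\big]$. Let $K\to\infty$. ∎

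**Proof of Corollary 3.2.** By concavity, $cnp_n=\psi(\tau_n)-\psi(\tau_{n-1})\ge S_{\lceil\tau_n\rceil}(\tau_n-\tau_{n-1})$. Hence
$$\Phi_{\mathbf p}(c)\le c\sum_n\frac{p_n}{S_{\lceil\tau_n\rceil}} .\tag{5}$$

(1) Take $c=1/J$. Put $n$ in group $1$ if $\mu_n\le J$, and in group $j\in\{2,\dots,J\}$ if $J^{j-1}<\mu_n\le J^j$. In group $1$ we have $\tau_n\le1$, so $S_{\lceil\tau_n\rceil}=1$.

Now let $n_1$ be the smallest member of a group $j\ge2$. Every member $n$ satisfies $c\mu_n\le J^{j-1}<\mu_{n_1}\le\psi(n_1)$, so $\tau_n\le n_1$. Thus $S_{\lceil\tau_n\rceil}\ge S_{n_1}$, which is at least the probability of the group. Each of the $J$ groups therefore contributes at most $c$ to (5), and $\Phi_{\mathbf p}(c)\le1$.

(2) Let $c\le1/2$. By the Cauchy–Schwarz inequality,
$$\mu/2\le\mu-\psi(\tau_n)=\mathbb E[(N-\tau_n)_+]\le\sqrt{(1+\nu)\mu^2S_{\lceil\tau_n\rceil}} .$$
So $S_{\lceil\tau_n\rceil}\ge\max(S_n,\eta)$, where $\eta=1/(4(1+\nu))$. By (5),
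$$\Phi_{\mathbf p}(c)\le c\int_0^1\frac{dy}{\max(y,\eta)}=c\big(1+\log(1/\eta)\big).$$
Taking $c=1/(1+\log(1/\eta))$, which is below $1/2$, proves the lower bound.

For the upper bound, fix integers $J$ and $K\ge2$, and let $D=(1+\nu)^{1/J}$. Let $N$ take the values $n_j=K^j$ for $j=0,\dots,J$, with $S_{n_j}=D^{-j}$. Then $\mathbb E[N^2]/\mu^2\le n_J/\mu\le1+\nu$.

With $n_{-1}=0$, we have $\psi(x)\le n_{j-1}+xS_{n_j}$ and $\tau_{n_j-1}\le n_{j-1}$. Consequently
$$\liminf_{K\to\infty}\frac{\tau_{n_j}-\tau_{n_j-1}}{n_j}\ge\frac{c\,p_{n_j}}{S_{n_j}},\qquad\text{and so}\qquad\liminf_{K\to\infty}\Phi_{\mathbf p}(c)\ge c\big(1+J(1-1/D)\big).$$
The right side tends to $c(1+\log(1+\nu))$ as $J\to\infty$. ∎

**Proof of Corollary 3.3.** (1) We have $\psi(x)\ge\log(1+x)$ for $x\le n$, and $\mu_s\le\psi(s)\le1+\log s$. Thus $\tau_s\le(es)^c-1$, and
$$\Phi_{\mathbf p}(c)\le\int_1^\infty\frac{(ex)^c-1}{x^2}\,dx=\frac{e^c}{1-c}-1 .$$
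This is below $1$ at $c=0.3$.

Next, $\rho\equiv1$, so $1/\xi=\mu=H_n$. Finally, $\psi(t)=H_t$ for $t\le n$, so
$$\frac1\zeta=\sum_{t<n}\frac1{(t+1)H_t}+\frac1{H_n}=\Theta(\log\log n).$$
Both expressions diverge for $n=\infty$.

(2) The ratio $S_{t+1}/S_t$ increases with $t$, so the hazard rate decreases. We have $\psi(x)\le2\sqrt x$, and $p_t=\Omega(t^{-3/2})$ for $t\le n$. So for $s\le n$ we get $\mu_s=\Omega(\sqrt s)$ and $\tau_s\ge(c\mu_s/2)^2=\Omega(c^2s)$. Hence $\Phi_{\mathbf p}(c)=\Omega(c^2\log n)$.

(3) Substituting $y=\log t$ in the integral of the tail gives $\psi(x)=\Theta\big((\log\log x)^a\,xS_{\lceil x\rceil}\big)$. In other words,
$$\frac{x\psi'(x)}{\psi(x)}=\Theta\big((\log\log x)^{-a}\big).$$
In particular, $\mu_s=\psi(s)-sS_{s+1}=(1-o(1))\psi(s)$. For fixed $c\in(0,1/2]$, it follows that
$$\int_{\tau_s}^s\frac{\psi'(x)}{\psi(x)}\,dx=\log(1/c)+o(1).$$
The same integral over $[\sqrt s,s]$ tends to infinity, so $\tau_s\ge\sqrt s$ for large $s$. For large $s$ we therefore have
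$$\log(s/\tau_s)=\Theta\big(\log(1/c)\,(\log\log s)^a\big),$$
with implied constants that do not depend on $c$.

If $a\ge1$ and $c$ is small enough, then eventually $\tau_s/s\le(\log s)^{-2}$, and (1) converges. If $a<1$, then for every such $c$ we eventually have $\tau_s/s\ge1/\log s$, and (1) diverges. By convexity, $\kappa>0$ if and only if $\Phi_{\mathbf p}(c)<\infty$ for some $c>0$. ∎

## Appendix C. Proof of results in Section 4

**Proof of Lemma 4.1.** *Step 1: the prior.* Let $W_1,W_2,\dots$ be i.i.d. copies of $W$. Given these, draw labels $J_1,J_2,\dots$ independently, with
$$\mathbb P[J_t=j\mid W_1,W_2,\dots]=W_j\prod_{i<j}(1-W_i),\qquad j\in\mathbb N .$$
These probabilities sum to one because $W$ is bounded away from zero.

Fix an integer $L\ge2$, let $M$ be independent and uniform on $[L]$, and put $X_t=L^{M-J_t}$. Given $M,W_1,W_2,\dots$, the values are i.i.d. from a bounded distribution $F$. The largest value of $F$ is $L^{M-1}$, and every other value is smaller by a factor of at least $L$.

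Let $\sigma$ be the stopping time of the strategy on this infinite sequence. Apply the competitive guarantee to each $F$, divide by $L^{M-1}$, and average over $F$. This gives
$$c\,\mathbb E[\pi(N)]\le\sum_tS_t\,\mathbb P[\sigma=t,\ J_t=1]+\frac1L .\tag{6}$$

*Step 2: regeneration.* Let $I_t=\min_{i\le t}J_i$ and $\mathbf D_t=(J_i-I_t)_{i\le t}$. Let $\mathbf d$ be a nonnegative integer vector of length $t$ with minimum $0$. Since the $W_i$ are i.i.d.,
$$\mathbb P[I_t=j,\ \mathbf D_t=\mathbf d]=\big(\mathbb E[(1-W)^t]\big)^{j-1}\,\mathbb P[I_t=1,\ \mathbf D_t=\mathbf d].$$
So $I_t$ is independent of $\mathbf D_t$, and it is geometric with $\mathbb P[I_t=1]=\pi(t)$.

*Step 3: the history reveals almost nothing about $I_t$.* Let $\mathcal E$ be an event determined by $X_1,\dots,X_t$ and the internal randomness $\omega$ of the strategy. It is a function of $(M-I_t,\mathbf D_t,\omega)$. Let $\mathcal E'$ be the same function of $(M,\mathbf D_t,\omega)$. By Step 2, $\mathcal E'$ is independent of $I_t$.

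Given the labels and $\omega$, the distributions of $M-I_t$ and $M$ are within total variation distance $I_t/L$. Replacing $\mathcal E$ by $\mathcal E'$ twice, we obtain for every $\phi:\mathbb N\to[0,1]$
$$\big|\mathbb E[\mathbf 1[\mathcal E]\,\phi(I_t)]-\mathbb P[\mathcal E]\,\mathbb E[\phi(I_t)]\big|\le\frac{2\,\mathbb E[I_t]}L=\frac2{\pi(t)L}.\tag{7}$$

*Step 4: passing to the limit.* Let $\mathcal E_t=\{\sigma=t,\ J_t=I_t\}$. This event is determined by $X_1,\dots,X_t$ and $\omega$. Pass to a subsequence of $L\to\infty$ along which $\mathbb P[\mathcal E_t]$ converges, say to $x_t$, for every $t$. Then $\sum_tx_t\le1$.

We have $\{\sigma=t,\ J_t=1\}=\mathcal E_t\cap\{I_t=1\}$. By (7), its probability tends to $\pi(t)x_t$. The terms of (6) with $t>T$ sum to at most $S_{T+1}$, uniformly in $L$. So we may take the limit in (6), which proves the first claim.

Suppose finally that $W=w$. The second claim is trivial for $t=1$. For $t\ge2$, we have $\mathcal E_t\subseteq\{\sigma\ge t,\ J_t\le I_{t-1}\}$. The label $J_t$ is now independent of the past, and
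$$\mathbb P[J_t\le I_{t-1}]=\sum_{j\ge1}w(1-w)^{(j-1)t}=\frac w{\pi(t)} .$$
Apply (7) at time $t-1$, with $\mathcal E=\{\sigma\ge t\}$ and $\phi(j)=\mathbb P[J_t\le j]$. Since $\mathbb P[\sigma\ge t]\le1-\sum_{i<t}\mathbb P[\mathcal E_i]$, the limit gives $\pi(t)x_t\le w(1-\sum_{i<t}x_i)$. ∎

**Proof of Theorem 4.1.** For the lower bound, assume $\xi(\mathbf p)>0$. Draw $n$ with probability $\xi(\mathbf p)\,p_n\,n/\rho(n)$. Choose $t\le n$ with $tS_t=\rho(n)$, and run the $\beta$-competitive strategy for horizon $t$. By Lemma 2.1, the value given $n$ is at least
$$\beta S_t\,\mathrm{OPT}_t\ge\beta\,\frac{\rho(n)}n\,\mathrm{OPT}_n .$$
Averaging over $n$ gives $\beta\,\xi(\mathbf p)\,\mathrm{OPT}$. For one item, the classical secretary rule with random tie-breaking has $\beta=1/e$ for every $t$.

For the upper bound, apply Lemma B.1 with $h=\rho$, and put $b=\sum_jb_j$. Let $W=1/j$ with probability $b_j/b$. Then $\gamma_1g(t)\le b\,\pi(t)\le g(t)$ for all $t\in\mathbb N$. It follows that
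$$b\,S_t\pi(t)\le\frac{2tS_t}{\rho(t)}\le2,\qquad b\,\mathbb E[\pi(N)]\ge\gamma_1\,\mathbb E\Big[\mathbf 1[N\le K]\frac N{\rho(N)}\Big].$$
By Lemma 4.1, any ratio $c$ that can be guaranteed satisfies $c\,\gamma_1\,\mathbb E\big[\mathbf 1[N\le K]\,N/\rho(N)\big]\le2$. Let $K\to\infty$. ∎

**Proof of Theorem 4.2.** *Step 1: the upper bound.* Suppose that the ratio $c$ can be guaranteed. Apply Lemma 4.1 with $W=w$, divide by $w$, and let $w\to0$ along a sequence on which every $x_t$ converges.

We have $\pi(t)/w\to t$ and $\mathbb E[\pi(N)]/w\to\mu$. The terms $S_t\pi(t)x_t/w$ are bounded by the summable sequence $S_t$. So the limit $x$ is feasible in (2) and satisfies $c\mu\le\sum_ttS_tx_t$. Hence $c\le A^*(\tilde{\mathbf p})$.

From now on $\mathbf p$ is MHR, and $c$ denotes $A^*(\tilde{\mathbf p})$.

*Step 2: solving (2).* Put $D_t=\sum_{j\ge t}S_{j+1}/j$. While $S_t>0$, the quotient
$$\frac{D_t}{S_t}=\sum_{l\ge0}\frac{S_{t+l+1}/S_t}{t+l}$$
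is nonincreasing in $t$ and at most $\mu/t$. Let $s$ be the first $t$ with $D_t\le S_t$.

Consider the rule that accepts the first best-so-far value from time $s$ on. Its stopping probabilities $x_t$ are feasible in (2). If $s=1$, then $x_1=1$ and the objective value is $1$. If $s\ge2$, then $x_t=(s-1)/(t(t-1))$ for $t\ge s$, and the objective value is $(s-1)D_{s-1}$.

To see that this is optimal, let $y_t=(S_t-D_t)\mathbf 1[t\ge s]\ge0$. We have
$$tD_t-(t+1)D_{t+1}=S_{t+1}-D_{t+1},\qquad tD_t\to0 .$$
It follows that $\sum_ty_t$ equals the objective value above, and that $ty_t+\sum_{j>t}y_j=tS_t$ for $t\ge s$. For $t<s$, the same identity gives $\sum_{j>t}y_j=(s-1)D_{s-1}\ge tD_t\ge tS_t$. So $y$ is feasible for the dual of (2), and $\sum_ttS_tx_t=c\mu$.

*Step 3: this rule is $c$-competitive.* Break ties at random. The relative ranks of the first $t$ values are independent of their maximum, so $\mathrm{ALG}=\sum_tx_tS_t\mathrm{OPT}_t$.

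With $\mathrm{OPT}_0=0$, the increments
$$\Delta_i=\mathrm{OPT}_i-\mathrm{OPT}_{i-1}=\int_0^\infty F(v)^{i-1}(1-F(v))\,dv$$
are nonincreasing in $i$. Put $T_i=\sum_{t\ge i}x_tS_t$. Then
$$\mathrm{ALG}-c\,\mathrm{OPT}=\sum_i\Delta_i(T_i-cS_i),\qquad\sum_i(T_i-cS_i)=0 .$$
It therefore suffices to show that $T_i-cS_i$ is first nonnegative and then nonpositive. This is clear for $s=1$, so let $s\ge2$.

For $i\ge s$, the quotient $T_i/S_i=\sum_{l\ge0}x_{i+l}S_{i+l}/S_i$ is nonincreasing while $S_i>0$. For $i\le s$, we have $T_i=T_1$. It remains to prove $T_1\ge c$.

Write $D=D_{s-1}$, so that $D>S_{s-1}$. The MHR property gives $S_{s-1+l}\le S_{s-1}S_{1+l}$, and hence $\sum_{t\ge s}S_t\le(\mu-1)D$. Therefore
$$\sum_{t\ge s}\frac{tS_t}{t-1}=D+\sum_{t\ge s}S_t\le\mu D .$$
By the Cauchy–Schwarz inequality,
$$D^2\le\Big(\sum_{t\ge s}\frac{S_t}{t(t-1)}\Big)\Big(\sum_{t\ge s}\frac{tS_t}{t-1}\Big)\le\frac{T_1}{s-1}\,\mu D .$$
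Thus $T_1\ge(s-1)D/\mu=c$.

*Step 4: the constant.* The rule that skips $j$ values has objective value $V_j$ in (2), where $V_0=1$ and $V_j=jD_j$ for $j\ge1$. Let
$$f(y)=\sum_{j\ge0}S_{j+1}\,e^{-y}\frac{y^j}{j!},\qquad\text{so that}\qquad\int_0^\infty f=\mu .$$
Esary et al. (1973) prove that this transform of a log-concave survival sequence is log-concave on $[0,\infty)$.

Let $P$ be Poisson with mean $u$. For $j\ge1$,
$$u\int_u^\infty e^{-y}\frac{y^{j-1}}{(j-1)!}\,dy=u\,\mathbb P[P\le j-1]=\mathbb E\big[P\,\mathbf 1[P\le j]\big].$$
Also $uE_1(u)\le e^{-u}=\mathbb P[P=0]$. Integrating term by term,
$$u\int_u^\infty\frac{f(y)}y\,dy\le\mathbb E[V_P]\le c\mu .$$
The left side tends to zero as $u\to0$ and as $u\to\infty$. At a maximizer $u$ we have $\int_u^\infty f(y)\,dy/y=f(u)$, and so $c\mu\ge uf(u)$.

For this $u$, define $\delta(z)=f(uz)/f(u)-e^{-u^*(z-1)}$. Then $\delta(1)=0$, and the definition of $u^*$ gives $\int_1^\infty\delta(z)\,dz/z=0$. So $\delta$ has a zero $z_0>1$. Since $f$ is log-concave, $\delta\ge0$ on $[1,z_0]$ and $\delta\le0$ elsewhere. Therefore
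$$\frac\mu{uf(u)}-\frac{e^{u^*}}{u^*}=\int_0^\infty\delta\le\int_1^\infty\delta=\int_1^\infty\delta(z)\Big(1-\frac{z_0}z\Big)dz\le0 .$$
Hence $c\ge u^*e^{-u^*}$.

Finally, take $S_t=e^{-h(t-1)}$, so that $1/\mu\le h$. For $j\ge1$ we have $D_j\le1/j+E_1(jh)$. By Step 2,
$$c=\max_j\frac{V_j}\mu\le h+\max_{u>0}uE_1(u)=h+u^*e^{-u^*}.$$
Letting $h\to0$ proves tightness. ∎

## Appendix D. Proof of results in Section 5

**Proof of Lemma 5.1.** It suffices to consider indices $t$ with $S_t>0$, because both functions are constant afterwards. Let $\hat S_t$ be the fraction of samples that are at least $t$, and put $Z_t=\hat S_t/S_t$. This is a martingale in $t$, with $Z_1=1$. Since $\hat\psi(t)=\sum_{i\le t}S_iZ_i$,
$$\frac{\hat\psi(t)}{\psi(t)}-1=\sum_{i=2}^t\Big(1-\frac{\psi(i-1)}{\psi(t)}\Big)(Z_i-Z_{i-1}).\tag{8}$$
Define the martingale
$$Y_t=\sum_{i=2}^t\Big(1-\frac{\psi(i-1)}\mu\Big)(Z_i-Z_{i-1}).$$
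For fixed $t$, the quotient of the $i$-th coefficient in (8) by the $i$-th coefficient in $Y_t$ lies in $[0,1]$ and is nonincreasing in $i$. Summation by parts gives
$$\big|\hat\psi(t)/\psi(t)-1\big|\le\max_{i\le t}|Y_i| .$$

Now let $t$ increase to the supremum of the support. The coefficients in (8) converge to those of $Y$, and the variance of (8) converges to $\operatorname{Var}(N)/(m\mu^2)$. Martingale increments are orthogonal, so $\mathbb E[Y_T^2]\le\nu/m$ for every $T$. Doob's maximal inequality gives $\mathbb P[\sup_i|Y_i|>\epsilon]\le\nu/(m\epsilon^2)$. ∎

**Proof of Theorem 5.1.** Survival probabilities are nonincreasing. So sorting a plan does not decrease its value under any horizon distribution. A sorted plan, with $r_1\ge\dots\ge r_T$ and $r_{T+1}=0$, has value
$$\sum_{t\le T}S_tr_t=\sum_{t\le T}(r_t-r_{t+1})\,\psi(t),$$
and all the coefficients are nonnegative.

By Lemma 5.1, with probability at least $1-\delta$, the value of every sorted plan under $\hat{\mathbf p}$ is within a factor $1\pm\epsilon$ of its value under $\mathbf p$. On this event $\mathrm{LP}(\hat{\mathbf p})\ge(1-\epsilon)\mathrm{LP}(\mathbf p)$. The plan of Algorithm 1 then has true value at least
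$$\frac{(1-\epsilon)^2}{1+\epsilon}\,\mathrm{LP}(\mathbf p)\ge(1-3\epsilon)\,\mathrm{LP}(\mathbf p).$$
Rounding loses a factor $\alpha$. The remaining claims follow from Lemma 2.1 and Theorem 3.1. ∎

**Proof of Theorem 5.2.** Put $z=2/\nu$, $\eta=5\epsilon$ and $z_\pm=(1\pm\eta)z$. Under $\mathbf p^\pm$, let $N=n$ with probability $z_\pm$, and let $N=k$ otherwise. Here $n$ is large. Both distributions have relative variance at most $n/\mu\le1/z_-\le\nu$. Let each value be $1/z$ with probability $n^{-1/2}$, and $1$ otherwise.

Suppose that a strategy sells $kx$ units in expectation in the first $k$ periods. As $n\to\infty$, its value under $\mathbf p^\pm$ is at most
$$k\big(x+(1-x)(1\pm\eta)\big)+o(1),$$
uniformly over strategies.

Under $\mathbf p^+$, waiting for high values earns $k(1+\eta)-o(1)$. Under $\mathbf p^-$, selling immediately earns at least $k$. So a $(1-\epsilon)$-optimal strategy has $x\le0.3+o(1)$ under $\mathbf p^+$, and $x\ge0.8-o(1)$ under $\mathbf p^-$.

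For large $n$, the algorithm therefore distinguishes the two distributions with probability at least $2/3$ under each. Pinsker's inequality gives $m\,\mathrm{KL}(\mathbf p^+\Vert\mathbf p^-)\ge2/9$. On the other hand,
$$\mathrm{KL}(\mathbf p^+\Vert\mathbf p^-)\le\frac{(z_+-z_-)^2}{z_-(1-z_-)}\le16\eta^2z=\frac{800\epsilon^2}\nu .$$
Hence $m\ge\nu/(3600\epsilon^2)$. ∎
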